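# Tree Size versus DAG Size in Congruence Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congruence proof has two natural sizes. Its DAG size counts the distinct equalities it uses, and its tree size counts every use. Proof minimizers optimize tree size because it is tractable and bounds DAG size from above. We ask how far DAG size bounds tree size in return. We show that a consequence of $k$ ground equalities has a proof of tree size at most $4\cdot5^k n^{2k-1}$, provided each term has at most $n$ symbols when written without sharing. For every fixed $k\ge2$, some instances need $\Omega(n^{2k-2})$ steps. When $j\le k-2$ of the equalities have no constant side, the worst case for fixed $k$ is exactly $\Theta(n^{k+j})$. These bounds also govern the worst-case DAG size of a proof of minimal tree size. The idea behind the lower bound roughly doubles the degrees in the lower bounds of Ladra, Silva and Ventura for inverting automorphisms of free groups of rank at least three.

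## I. Introduction

SMT solvers and equality saturation engines use congruence closure [1], [2] to decide which equalities follow from others, and they justify their answers with proof certificates [3]. The cost of a certificate depends on its consumer. A conflict clause lists each equality once, however often the proof uses it. A tool that replays the proof one rewrite at a time pays for every use.

Flatt, Coward, Willsey, Tatlock and Panchekha [4] call these costs *DAG size* and *tree size*. Minimizing DAG size is NP-hard [5]. Their algorithm TreeOpt minimizes tree size in polynomial time, and a small tree size forces a small DAG size. For this relaxation to be reliable, one also needs a converse: if a few equalities suffice, they should yield a short proof. How often can a proof be forced to reuse its equalities?

In this paper, we answer this question for $k$ equalities over terms of size at most $n$. Linear algebra suggests the answer $n^k$. Counting symbols expresses the goal as a linear combination of the equalities, and Cramer's rule gives rational coefficients of size $O(n^k)$. The true exponent is about twice as large, because each *side* of an equality can contribute its own factor of $n$.

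Call an equality *compound* if neither side is a constant. For fixed $k\ge2$, we prove the following bounds on the worst-case minimal tree size.

| Compound equalities | Lower bound | Upper bound |
|---|---|---|
| $j\le k-2$ | $\Omega(n^{k+j})$ | $O(n^{k+j})$ |
| any number | $\Omega(n^{2k-2})$ | $O(n^{2k-1})$ |

The first row is tight. In the second, a factor of $n$ remains open.

We first bound tree size by the product of the sizes of all sides (Section III). We then construct instances that attain this bound (Section IV) and derive a worst-case guarantee for TreeOpt (Section V). Finally, we apply the idea of the construction to free groups (Section VI).

## II. Background and Related Work

All terms are ground, and function symbols may have any arity. The size $|t|$ is the number of symbol occurrences in $t$. A context $C[\cdot]$ is a term with one hole, and $C^q$ is $C$ nested $q$ times.

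***Congruence Proofs.*** A *proof* of $s=t$ from a set $E$ of equalities is a sequence of steps that rewrites $s$ into $t$. Each step replaces $C[l]$ by $C[r]$, or the reverse, for some $(l=r)\in E$. The *tree size* is the number of steps. The *DAG size* is the number of distinct equalities used.

For example, take the equalities $h(a)=a$ and $g(h^q(a))=a$. Expanding $g(a)$ into $g(h^q(a))$ and then applying the second equality proves $g(a)=a$ in $q+1$ steps. Repeating this proves $g^q(a)=a$ with DAG size $2$ and tree size $q(q+1)$.

Terms must be measured without sharing for a polynomial bound to exist. The equality $a=b$ needs $2^d$ steps to relabel the leaves of a complete binary tree of depth $d$, although that tree has only $d+1$ distinct subterms.

***Shrinking Proofs.*** Proof reduction [3] deletes equalities for as long as the goal remains provable. Flatt et al. [4] instead search a *c-graph*, which retains redundant equality and congruence edges. Andreotti, Barbosa and Flatt [6] adapted this approach to cvc5. The general bound on proof length given in [4] is exponential in the number of congruence edges.

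***Ground Completion.*** Ground equalities can be completed into a convergent rewrite system in polynomial time [7], and Plaisted and Sattler-Klein [8] bound the number of rewriting steps in completion polynomially. These results allow derived rules to be reused at unit cost. Expanding the derived rules may double the tree size at each step, so a step count alone gives only an exponential bound.

Our upper bound uses completion with fresh constants, following Kapur [9] and Bachmair, Tiwari and Vigneron [10]. The new ingredient is a potential function, which generalizes the classical invariant bounding the coefficients in the extended Euclidean algorithm. Our lower bound uses affine interpretations similar to those of termination analysis [11].

***Free Groups.*** The closest question we know of is due to Ladra, Silva and Ventura [12], who ask how much longer the inverse of a free group automorphism can be than the automorphism itself. They obtain lower bounds from integer matrices whose inverses have large entries, the effect seen in the example above. We return to their question in Section VI.

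We know of no earlier bound on tree size that is polynomial in $n$ for every fixed $k$, and no earlier example exceeding order $n^k$.

## III. Bounding Tree Size

**Definition 1.** Consider provable goals $s=t$ with at most $k$ equalities, of which at most $j$ are compound, such that $s$, $t$ and all sides have size at most $n$. Let $T(k,j,n)$ be the largest minimal tree size of such an instance, and let $T(k,n)=T(k,k,n)$.

### A. Weighted Rules

Completion simplifies one rule using another. The simplified rule is smaller, but its proof is longer. We show that the shrinking pays for the lengthening.

**Definition 2.** A *rule system* is a finite list of rules $p_i\to c_i$, where each $c_i$ is a constant, with weights $w_i\ge0$. Proofs may use rules in either direction, and $d(s,t)$ is the least total weight of a proof of $s=t$. The *rank* of the system is the number of rules whose left side is a constant, plus the number of distinct right sides among the other rules.

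Write $x(p)=\max(1,|p|-1)$ and $x_i=x(p_i)$. A term $p$ has at most $x(p)$ leaves. If $p$ is not a constant, replacing an occurrence of $p$ by a constant reduces size by exactly $x(p)$.

**Lemma 1.** *Consider a rule system of rank $\nu$ and numbers $\tau,\sigma_i\ge0$ with $w_i\le(\tau+\sigma_i)x_i$ for all $i$. Put*
$$S=2\tau+\sum_i\sigma_i,\qquad X=\prod_i x_i,\qquad N=|s|+|t|.$$
*If $s=t$ is provable, then $d(s,t)+\tau N\le5^\nu NSX$.*

*Proof.* We use induction on $\sum_i|p_i|$ and apply the first of the following cases that holds. Primes refer to the smaller system constructed in each case.

*Case 1: some left side is a constant, or two rules have the same left side.* If some $p_m$ is a constant, let $c=p_m$ and $w=w_m$. Otherwise choose $i\ne m$ with $p_i=p_m$, and let $c=c_i$ and $w=w_i+w_m$. In both situations $c=c_m$ has a proof of weight $w$, and $w\le Sx_m$.

If $c$ and $c_m$ are the same symbol, rule $m$ is trivial or a duplicate. Delete it. None of $\nu$, $S$, $X$ increases, and the claim follows by induction.

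Otherwise let $\theta$ replace every $c$ by $c_m$. Delete rule $m$ and apply $\theta$ to both sides of all other rules. Under $\theta$, rule $m$ becomes trivial or coincides with the new rule $i$. Hence the new system proves $\theta s=\theta t$. Its rank satisfies $\nu'\le\nu-1$, because we either deleted a rule with a constant left side or identified two right sides counted by the rank.

A remaining rule $\rho$ contains at most $x_\rho+1\le2x_\rho$ occurrences of $c$. Its new version therefore has a proof in the old system of weight at most $w_\rho+2x_\rho w$, and we give it that weight. The hypothesis of the lemma holds with $\tau'=\tau+2w$ and the same $\sigma_\rho$. Moreover,
$$S'\le S+4w\le5Sx_m,\qquad X'=X/x_m.$$
Converting $s$ and $t$ into $\theta s$ and $\theta t$ costs at most $wN$. Thus
$$d(s,t)+\tau N\le d'(\theta s,\theta t)+\tau'N\le5^{\nu-1}NS'X'\le5^\nu NSX.$$

*Case 2: $p_m=C[p_i]$ for a context $C$ other than the bare hole.* Replace rule $m$ by $C[c_i]\to c_m$, with weight $w_m+w_i$. The provable equalities and the rank are unchanged, and $d\le d'$. Since $p_i$ is not a constant, $x_m'=x_m-x_i\ge1$. Keep all parameters except $\sigma_m$, which becomes
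$$\sigma_m'=\sigma_m+(2\tau+\sigma_i+\sigma_m)\frac{x_i}{x_m'}.$$
The hypothesis still holds, because
$$(\tau+\sigma_m')x_m'=(\tau+\sigma_m)x_m+(\tau+\sigma_i)x_i\ge w_m+w_i.$$
We also have $S'\le S(1+x_i/x_m')=Sx_m/x_m'$. So $S'X'\le SX$, and the claim follows by induction.

*Case 3: no left side is a constant or a subterm of another.* Rewriting from left to right decreases size, so it terminates. Two different steps available in one term act at disjoint positions and commute. The system is therefore confluent, and $s$ and $t$ rewrite to a common normal form.

A step with rule $i$ removes $x_i$ symbols and costs at most $(\tau+\sigma_i)x_i\le(S-\tau)x_i$. At most $N$ symbols are removed in total, so $d(s,t)+\tau N\le SN$. ∎

Case 2 may occur many times, but it never increases the potential $SX$. The potential grows only when the rank drops, and then by a factor of at most five.

### B. The Product Bound

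**Theorem 1.** *Let $s=t$ follow from $k\ge1$ equalities $l_i=r_i$, written so that $|l_i|\ge|r_i|$. Put*
$$M=2\cdot5^k\,(|s|+|t|)\prod_{i=1}^k|l_i|\,|r_i|.$$
*There is a proof of tree size at most $M/\min_i|l_i|$ that, for every $i$, uses the $i$-th equality at most $M/|l_i|$ times.*

*Proof.* If $r_i$ is a constant, create the rule $l_i\to r_i$. Otherwise take a fresh constant $c_i$ and create the rules $l_i\to c_i$ and $r_i\to c_i$. This system proves $s=t$ and has rank at most $k$.

Give each rule $p\to c$ the weight $x(p)$, and apply Lemma 1 with $\tau=1$ and all $\sigma_i=0$. We obtain a proof of weight at most $2\cdot5^kNX$, where $X=\prod_i x(l_i)x(r_i)$.

Substitute $r_i$ for each fresh $c_i$ throughout this proof. Steps using $r_i\to c_i$ become trivial and can be dropped. The other steps become uses of the original equalities. If equality $i$ is used $u_i$ times, then
$$\sum_i u_i\,x(l_i)\le2\cdot5^kNX.$$
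Since $x(p)\le|p|$ for every term $p$, we have $2\cdot5^kNX/x(l_i)\le M/|l_i|$. This bounds each $u_i$. An index minimizing $|l_i|$ also minimizes $x(l_i)$, which gives the bound on $\sum_i u_i$. ∎

**Corollary 1.** *For $k,n\ge1$ and $0\le j\le k$,*
$$T(k,j,n)\le4\cdot5^kn^{k+j}\qquad\text{and}\qquad T(k,n)\le4\cdot5^kn^{2k-1}.$$

*Proof.* At most $j$ of the factors $|r_i|$ exceed $1$, and Theorem 1 divides out one factor $|l_i|$. Together with $|s|+|t|\le2n$, this gives the first bound.

For the second, let $p$ be a side of minimal size. Let $\theta$ replace every occurrence of $p$ by one fresh constant. If $l$ is any side, a subterm of $C[l]$ strictly above the hole is larger than $p$. Hence $\theta(C[l])=C'[\theta l]$ for a context $C'$ that does not depend on $l$.

It follows that $\theta$ maps proofs from $E$ to proofs from $\theta E$. Substituting $p$ back maps proofs in the other direction, without increasing tree size. The set $\theta E$ has a constant side, so the first bound applies with $j=k-1$. ∎

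## IV. Forcing Large Tree Size

We now show that a compound equality can contribute two factors of $n$. Our instance makes a proof pass through the same equalities twice. The second pass can start only after the first has finished, and every stage of either pass multiplies the cost.

### A. Certifying Lower Bounds

An *interpretation* assigns to each symbol of arity $p$ a map $(\mathbb R^2)^p\to\mathbb R^2$. We require each map to be nonexpanding in each argument separately, for the norm $\|(u,v)\|=|u|+|v|$. Write $\langle t\rangle$ for the value of a term $t$.

**Lemma 2.** *Suppose that the two sides of one equality $e$ have values at distance $1$, and that the two sides of every other equality have the same value. Then every proof of $s=t$ uses $e$ at least $\|\langle s\rangle-\langle t\rangle\|$ times.*

*Proof.* Every context acts as a nonexpanding map. A step using $e$ therefore moves the value by at most $1$, and any other step leaves it unchanged. ∎

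### B. A Two-Pass Instance

Fix $j\ge1$ and $q\ge2$. We use a constant $a$, unary symbols $h,z_1,\dots,z_{j+1}$, and binary symbols $f_1,\dots,f_j$. Let $y_0=a$ and $y_m=z_m(y_{m-1})$. Each binary symbol gives two contexts,
$$F_m[x]=f_m(x,y_m),\qquad G_m[x]=f_m(y_m,x).$$
Let $L_1$ and $R_1$ both be the term $z_1(h^q(a))$. For $1\le m\le j$, define
$$R_{m+1}=z_{m+1}\big(G_m^q[R_m]\big),\qquad L_{m+1}=z_{m+1}\big(G_m^q[F_m^q[R_m]]\big).$$
The instance has $j+2$ equalities, of which the first $j$ are compound:
$$e_m:\ F_m[R_m]=L_m\quad(1\le m\le j),\qquad e_{j+1}:\ R_{j+1}=a,\qquad e_{j+2}:\ h(L_{j+1})=a.$$
Its goal is $Z^q[a]=a$, where $Z[x]=z_{j+1}(\cdots z_1(x)\cdots)$.

**Lemma 3.** *The goal is provable.*

*Proof.* The first pass derives $L_m=R_m$ for every $m$. This is trivial for $m=1$. Given it for some $m\le j$, the equality $e_m$ yields $F_m[R_m]=R_m$. Applying this $q$ times yields $L_{m+1}=R_{m+1}$. At the end, $e_{j+1}$ and $e_{j+2}$ give
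$$h(a)=h(R_{j+1})=h(L_{j+1})=a.$$

The second pass derives $R_m=y_m$ for every $m$. The case $m=1$ follows from $h(a)=a$. Given it for some $m\le j$, the equality $F_m[R_m]=R_m$ becomes $f_m(y_m,y_m)=y_m$, that is, $G_m[y_m]=y_m$. Applying this $q$ times yields $R_{m+1}=y_{m+1}$.

Finally, $Z[a]=y_{j+1}=R_{j+1}=a$, and so $Z^q[a]=a$. ∎

We next show that no proof avoids the cost of these passes. The first coordinate of our interpretation tracks the first pass, and the second coordinate tracks the second.

**Lemma 4.** *There is an interpretation satisfying the hypothesis of Lemma 2 with $e=e_1$, in which $\langle a\rangle=0$ and $\|\langle Z^q[a]\rangle\|\ge q^{2j+2}$.*

*Proof.* Let $A(u,v)=(u,0)$ and $B(u,v)=(0,u+v)$. Both maps are nonexpanding. Put $\delta_0=(0,-q^j)$, and for $1\le m\le j$ put
$$V_m=q^{j+1}(q+1)^{m-1},\qquad\delta_m=(q^{m-1},-V_m),\qquad Y_m=-q(\delta_0+\dots+\delta_{m-1}).$$
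The second coordinate of $Y_m$ is $V_m$, since $V_1=q\cdot q^j$ and $V_{m+1}=V_m+qV_m$. Interpret the symbols as follows, for $1\le m\le j$:
$$a=0,\qquad h(x)=x+\delta_0,\qquad z_m(x)=x-q\delta_{m-1},\qquad z_{j+1}(x)=B(x-q\delta_j),$$
$$f_m(x,y)=Ax+y-Y_m+(q^{m-1},0).$$
Then $\langle y_m\rangle=Y_m$ for $1\le m\le j$, so the two contexts act by
$$F_m:\ x\mapsto Ax+(q^{m-1},0),\qquad G_m:\ x\mapsto x+\delta_m.$$
The translation in $z_1$ cancels $h^q$, and the translation in $z_{m+1}$ cancels $G_m^q$. Hence $\langle R_m\rangle=0$ for all $m$. Since $F_m^q$ maps $0$ to $(q^m,0)$, we also get
$$\langle L_1\rangle=0,\qquad\langle L_m\rangle=(q^{m-1},0)\ \ (2\le m\le j),\qquad\langle L_{j+1}\rangle=(0,q^j).$$

The sides of $e_1$ have values $(1,0)$ and $0$. For $2\le m\le j$, both sides of $e_m$ have value $(q^{m-1},0)$. Both sides of $e_{j+1}$ and of $e_{j+2}$ have value $0$. This verifies the hypothesis of Lemma 2.

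The context $Z$ acts by $x\mapsto B\big(x-q\sum_{m=0}^j\delta_m\big)=Bx+(0,D)$, where
$$D=q\Big(q^j-\sum_{m=1}^jq^{m-1}+\sum_{m=1}^jV_m\Big)\ge qV_j\ge q^{2j+1}.$$
Since $B$ fixes every vector $(0,v)$, we conclude that $\langle Z^q[a]\rangle=(0,qD)$. ∎

### C. The Worst Case

**Theorem 2.** *If $0\le j\le k-2$ and $n\ge2k^2$, then*
$$\lfloor n/k^2\rfloor^{\,k+j}\le T(k,j,n)\le4\cdot5^kn^{k+j}.$$
*In particular, for fixed $k\ge2$, the function $T(k,n)$ is $\Omega(n^{2k-2})$ and $O(n^{2k-1})$.*

*Proof.* The upper bounds are Corollary 1. Put $q=\lfloor n/k^2\rfloor\ge2$.

For $j\ge1$, start with the two-pass instance. It has $j+2$ equalities and a goal $s=a$ with $\|\langle s\rangle\|\ge q^{2j+2}$. For $j=0$, start with the single equality $h(a)=a$ and the goal $h^q(a)=a$. Interpreting $a=0$ and $h(x)=x+(1,0)$ then gives $\|\langle s\rangle\|=q$.

Given an instance with goal $s=a$, add a fresh unary symbol $g$ and the equality $g(s)=a$, and make $g^q(a)=a$ the new goal. It is provable because $g(a)=g(s)=a$. Interpret $g(x)=x-\langle s\rangle$. Both sides of the new equality have value $0$, and $\langle g^q(a)\rangle=-q\langle s\rangle$. Repeat this until there are $k$ equalities. By Lemma 2, every proof then has at least $q^{k+j}$ steps.

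It remains to check sizes. Each of $F_m$ and $G_m$ adds $m+2$ symbols. The largest term of the two-pass instance is therefore $h(L_{j+1})$, of size
$$\tfrac12(j+1)(j+6)\,q+j+3\le(j+2)^2q\le n.$$
The other terms used above have size at most $(j+1)q+2\le k^2q\le n$. ∎

## V. Tree Size as a Proxy for DAG Size

### A. C-graphs

TreeOpt works on c-graphs, so we first connect them to rewrite proofs. The *complete c-graph* of an instance has a vertex for each subterm of $E$, $s$ and $t$. It has an edge for each equality. It also has a congruence edge between any two vertices $f(u_1,\dots,u_p)$ and $f(v_1,\dots,v_p)$ whose corresponding children are provably equal.

A c-graph proof is a path in which each congruence edge carries c-graph proofs of the equalities $u_i=v_i$, nested to finite depth. Its tree size counts equality edges with multiplicity, summing over the children at each congruence edge.

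**Lemma 5.** *Between vertices of the complete c-graph, rewrite proofs and c-graph proofs can be converted into each other, preserving the number of uses of each equality.*

*Proof.* Unfolding a c-graph proof gives a rewrite proof. Conversely, cut a rewrite proof at the steps that act at the root. These steps join sides of equalities, so they are equality edges. Each nonempty remaining piece joins two vertices with the same head symbol. It splits into rewrite proofs between corresponding children, which are again vertices. Apply induction on the maximal depth at which a step acts. ∎

A congruence edge nested inside its own justification can be replaced by the inner occurrence without increasing tree size. Thus the non-circularity requirement of [4] does not affect the minimum.

### B. The Guarantee of TreeOpt

**Theorem 3.** *Consider instances with any number of equalities, in which $s$, $t$ and all sides have size at most $n$ and some proof has DAG size at most $k$.*

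1. *Every proof of minimal tree size has DAG size at most $T(k,n)$.*
2. *If $T(k,n)\ge2$, there is such an instance in which every proof of minimal tree size has DAG size $T(k,n)-1$, and proof reduction removes none of its equalities.*

*Proof.* For (1), the equalities of a proof of DAG size at most $k$ admit a proof of tree size at most $T(k,n)$. The minimal tree size is no larger, and DAG size never exceeds tree size.

For (2), take an instance $(E,s,t)$ attaining $T(k,n)$, and let $D=T(k,n)-1$. Add a chain of $D$ equalities
$$s=d_1,\quad d_1=d_2,\quad\dots,\quad d_{D-1}=t$$
with fresh constants $d_i$. For $D=1$, the chain is the single equality $s=t$.

Suppose that a proof omits some link of the chain. Substitute $s$ for the fresh constants before that link and $t$ for those after it. All remaining chain steps become trivial, leaving a proof from $E$. So the original proof had more than $D$ steps.

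The chain itself is a proof with $D$ steps. Hence a proof of minimal tree size uses every link once and uses nothing else. Since $s$ and $t$ are distinct terms, the same substitution shows that no proper subset of the chain proves the goal. ∎

On a complete c-graph, TreeOpt therefore returns at most $4\cdot5^kn^{2k-1}$ equalities whenever $k$ would suffice, however many other equalities are present. For fixed $k\ge2$, it can be made to return $\Omega(n^{2k-2})$ of them, even when proof reduction is applied afterwards.

## VI. Case Study: Inverting Free Group Automorphisms

Fix a basis of the free group of rank $r$. The norm of an automorphism is the total length of the images of the basis elements. The norm of an outer automorphism is the least norm of a representative. Let $\alpha_r(n)$ be the largest norm of the inverse of an automorphism of norm at most $n$, and define $\beta_r(n)$ likewise for outer automorphisms.

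For $r\ge3$, Ladra, Silva and Ventura prove $\alpha_r(n)=\Omega(n^r)$ and $\beta_r(n)=\Omega(n^{r-1})$, and ask for the exact growth [12, Theorem 1.8 and Question 1.9]. We know of no later improvement. A second pass roughly doubles both degrees.

**Theorem 4.** *For fixed $r\ge3$, we have $\alpha_r(n)=\Omega(n^{2r-1})$ and $\beta_r(n)=\Omega(n^{2r-2})$.*

*Proof.* Let $a_1,\dots,a_r$ be a basis and let $q\ge2$. The first pass defines the basis
$$b_1=a_1,\qquad b_m=b_{m-1}^q\,a_m\quad(2\le m\le r).$$
The second pass defines $g_1=b_1$ and $g_m=w_m^{-1}b_mw_m$ for $2\le m\le r$, where
$$w_2=b_r^q,\qquad w_m=(g_{m-1}g_{m-2})^q\quad(3\le m\le r+1).$$

*The $a_m$ are short words in the $g_m$.* For $m\ge3$, the element $w_m$ is a $g$-word of length $2q$. Since $r\ge3$, the element $w_2=w_rg_r^qw_r^{-1}$ is a $g$-word of length at most $5q$. Thus $b_m$ and $b_m^q$ are $g$-words of length at most $11q$, and $a_m$ is a $g$-word of length at most $22q$. In particular, the $r$ elements $g_m$ generate the group and so form a basis. We measure norms in this basis.

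*The $g_m$ are long words in the $b_m$.* Call an adjacent pair $b_rb_r$ or $b_r^{-1}b_r^{-1}$ a *double*. We claim that the reduced $b$-word for $g_m$ has three properties:

- Its first and last letters are $b_1^{\pm1}$ for odd $m$, and $b_r^{\pm1}$ for even $m$.
- It contains a letter other than $b_r^{\pm1}$.
- For $m\ge2$, it has at least $q^{m-1}$ doubles.

These hold for $g_1$, and for $g_2=b_r^{-q}b_2b_r^q$ because $2(q-1)\ge q$. For $m\ge3$, the first property shows that there is no cancellation between the factors of $w_m$. If $m<r$, the word $w_m^{-1}b_mw_m$ is also reduced. If $m=r$, reduction only removes the maximal prefix of $w_r$ that is a power of $b_r$, together with its inverse. That prefix lies inside the first copy of $g_{r-1}$.

In both situations, at least $2(q-1)\ge q$ copies of $g_{m-1}^{\pm1}$ survive. The word ends with the last letter of $g_{m-2}$ and begins with the inverse of that letter. This proves the claim.

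Consequently, $g_rg_{r-1}$ is a cyclically reduced $b$-word with at least $q^{r-1}$ doubles. The element $v=w_{r+1}^{-1}g_{r-1}w_{r+1}$ alternates between $g_r^{\pm1}$ and $g_{r-1}^{\pm1}$, so it is a reduced $b$-word with at least $q^r$ doubles.

*Each double is long in the $a_m$.* Write $b_r=ua_r$, where $u=b_{r-1}^q$ is a positive word in $a_1,\dots,a_{r-1}$ of length at least $q^{r-1}$. Consider consecutive occurrences of $b_r$ with opposite signs in a reduced $b$-word. They enclose a nontrivial element $y$ of the subgroup generated by $a_1,\dots,a_{r-1}$. After substitution, the corresponding occurrences of $a_r$ enclose $y$ or $u^{-1}yu$, which is again nontrivial.

So no $a_r$ cancels, and every double leaves its own copy of $u^{\pm1}$. The same argument applies cyclically to a cyclically reduced word. Hence every conjugate of $g_rg_{r-1}$ has $a$-length at least $q^{2r-2}$, and $v$ has $a$-length at least $q^{2r-1}$.

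*The automorphisms.* The map $\varphi:g_m\mapsto a_m$ has norm at most $22rq$. For any element $y$, the $g$-length of $\varphi^{-1}(y)$ is the $a$-length of $y$. Every representative of the outer class of $\varphi^{-1}$ therefore sends $g_rg_{r-1}$ to a word of length at least $q^{2r-2}$. This gives $\beta_r(22rq)\ge q^{2r-2}$.

The map $g_m\mapsto w_{r+1}a_mw_{r+1}^{-1}$ has norm at most $26rq$, and its inverse sends $g_{r-1}$ to $\varphi^{-1}(v)$. This gives $\alpha_r(26rq)\ge q^{2r-1}$. Both functions are nondecreasing, so the theorem follows. ∎

## VII. Conclusion and Future Work

For a fixed number of ground equalities, the shortest proof has length polynomial in the sizes of the terms. Each equality with a constant side adds one to the degree, and each compound equality adds two. This count is exact in the worst case once two of the equalities have a constant side. The same function describes how far minimizing tree size can be from minimizing DAG size.

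We have not determined the degree of $T(k,n)$ itself, which lies between $2k-2$ and $2k-1$ for $k\ge2$. Theorem 4 gives only lower bounds, and a version of Lemma 1 that tolerates free cancellation might supply matching upper bounds. It would also be useful to know whether a congruence closure procedure can meet the bound of Theorem 1, representing proofs with sharing, while keeping its near-linear running time.
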